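# Counting Duels by Pairs: A Short Analysis of Decoy Bandits on a Poset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audiffren and Ralaivola showed that their algorithm UnchainedBandits finds the Pareto front of a poset of $K$ arms and width $w$, with probability at least $1-\delta$, in $O(Kw\log(NK^2/\delta)/\Delta^2)$ duels. Here $N$ is the number of epochs and $\Delta$ is the margin of the decoys. We give a short, self-contained proof, for the same algorithm and the same range of parameters, with an explicit constant. It counts duels by pair of arms rather than by epoch, so the progress of the peeling phase need not be analysed. The same method yields their regret bound up to numerical constants.

## 1 Introduction

**Shortlisting from noisy preferences.** Suppose a library wants a shelf of suggestions for first-time visitors, and can only ask readers which of two books they prefer. The answers are noisy, and some pairs, such as a cookbook and a novel, have no better member. The natural shelf consists of the books that no other book surpasses. How many questions does it take to find them?

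**Dueling Bandits on Posets.** Audiffren and Ralaivola [AR16] formalized this question by extending the dueling bandits of [YBKJ12] to partial orders. Their algorithm first *peels* the poset in $N-1$ epochs of increasing precision. In a last epoch it settles the remaining comparisons with *decoys*, which are degraded copies of the arms. Their analysis describes the survivors of each epoch, bounds the additional cost of that epoch, and sums these costs by parts.

**Keys: Pairs and Antichains.** Two observations replace that analysis. First, samples are kept between epochs, so a pair of arms has one budget for the entire peeling phase. Even if every pair exhausts it, the total is small enough. Second, the only antichain that contains the Pareto front is the front itself. For correctness, it thus suffices that no maximal arm is ever eliminated and that the final survivors are incomparable.

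**Contributions.** We prove the main theorem of [AR16], their Theorem 1, in the form
$$T\le 13\,Kw\log(NK^2/\delta)/\Delta^2 .$$
The proof uses no lemma of [AR16]. Its only outside ingredients are two textbook inequalities, which serve to build confidence intervals. As a complement we derive their regret bound, with larger numerical constants than they state.

Section 2 fixes the model. Section 3 contains the algorithm and the whole proof of the main theorem, and Section 4 compares it with earlier work. The appendices treat the regret and justify two conventions.

## 2 Problem Statement: Dueling Bandits on Posets

### 2.1 Reminders on Posets

Let $(\mathcal S,\succ)$ be a poset with $K\ge2$ elements, called arms. An *antichain* is a set of pairwise incomparable arms, and the *width* $w$ is the largest size of an antichain. The *Pareto front* $\mathcal P$ is the set of maximal arms. Every arm outside $\mathcal P$ lies below an arm of $\mathcal P$. Hence an antichain that contains $\mathcal P$ equals $\mathcal P$.

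### 2.2 Duels and Decoys

In a duel between $x$ and $y$, arm $x$ wins with probability $\frac12+\gamma_{xy}$, independently of all other duels. The parameters $\gamma_{xy}=-\gamma_{yx}\in(-\frac12,\frac12)$ and the order are unknown.

**Assumption 1 (Order Compatibility).** For $a,b\in\mathcal S$, we have $\gamma_{ab}>0$ exactly when $a\succ b$.

A duel between incomparable arms is therefore a fair coin flip. No stochastic transitivity is assumed.

**Decoys.** Fix $\Delta\in(0,\frac12)$. For each $b\in\mathcal S$ the agent may create a new arm $b'$, its decoy, such that for all $a\in\mathcal S\setminus\{b\}$,
$$\gamma_{ab'}\ge\Delta\ \text{ if } a\succ b,\qquad \gamma_{ab'}=0\ \text{ otherwise.}\tag{1}$$
The decoys constructed in [AR16, Proposition 3.4] have this property, since the value assigned there in the first case is $\max(\gamma_{ab},\Delta)$. The abstract definition of a decoy in [AR16] is looser. Appendix B shows that under that definition alone, no algorithm satisfies the theorem.

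**Problem statement.** Given $\delta\in(0,1)$, the agent must output $\mathcal P$ with probability at least $1-\delta$, using a small total number $T$ of duels.

## 3 Contributions

The parameters are an integer $N\ge1$ and precisions $\varepsilon_1\ge\dots\ge\varepsilon_{N-1}>0$. We set
$$\varepsilon_N=\Delta,\qquad L=\log(NK^2/\delta)>1,\qquad m_t=5L/\varepsilon_t^2\quad(1\le t\le N).$$

### 3.1 Intervals and Comparisons

For each pair $\{x,y\}$, the agent keeps a nonempty confidence interval $I_{xy}=-I_{yx}\subset[-\frac12,\frac12]$ for $\gamma_{xy}$, initially the whole range. As in [AR16], samples and intervals carry over from one epoch to the next. That paper gives no formula for the intervals. We allow any rule with the following properties.

- **(I1)** With probability at least $1-\delta/(2NK^2)$, the interval $I_{xy}$ contains $\gamma_{xy}$ at all times.
- **(I2)** For each $t$, once the pair has played more than $4L/\varepsilon_t^2$ duels, $I_{xy}$ has length less than $\varepsilon_t$.

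The level in (I1) is the strictest one that the algorithm of [AR16] can request, so it meets the requirement of every epoch. Replacing the $4$ in (I2) by another constant would only change the constants below.

**Proposition 3.1 (Such intervals exist).** *After $n\ge1$ duels, let $\frac12+\hat\gamma_n$ be the fraction won by $x$. Then (I1) and (I2) hold for*
$$I_{xy}=[\hat\gamma_n-r_n,\ \hat\gamma_n+r_n]\cap[-\tfrac12,\tfrac12],\qquad r_n=\min_{1\le t\le N}\Big(\frac{\varepsilon_t}{4}+\frac{L}{n\varepsilon_t}\Big).$$

*Proof.* If $n>4L/\varepsilon_t^2$ then $r_n<\varepsilon_t/2$, which gives (I2). For (I1) we use two standard facts.

- Hoeffding's lemma [H63]: if $X\in[0,1]$, then $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- Ville's inequality [V39]: a nonnegative supermartingale started at $1$ ever reaches $u>0$ with probability at most $1/u$.

By the first, the $2N$ processes $\exp\big(\pm2\varepsilon_t n(\hat\gamma_n-\gamma_{xy})-n\varepsilon_t^2/2\big)$ are supermartingales in $n$, started at $1$. If $|\hat\gamma_n-\gamma_{xy}|>r_n$ for some $n$, one of them exceeds $e^{2L}$. By the second fact, this has probability at most $2Ne^{-2L}\le\delta/(2NK^2)$. ∎

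The direct comparison and the decoy comparison of [AR16] can be written as one procedure. In epoch $t$, put $x^*=x$ if $t<N$ and $x^*=x'$ if $t=N$.

> **Algorithm 1: Comparison of $a$ and $b$ in epoch $t$**
>
> **While** $\varepsilon_t\in I_{ab^*}\cup I_{ba^*}$:
>
> 1. Play one duel on each of the pairs $\{a,b^*\}$ and $\{b,a^*\}$, and update their intervals. (If $t<N$, this is one pair and one duel.)
> 2. If $I_{ab^*}\subset(0,\infty)$, **return** "$a$ eliminates $b$".
> 3. If $I_{ba^*}\subset(0,\infty)$, **return** "$b$ eliminates $a$".
>
> **Return** "tie".

### 3.2 UnchainedBandits

We restate the algorithm of [AR16] with its subroutine written inline.

> **Algorithm 2: UnchainedBandits**
>
> Set $\mathcal S_1=\mathcal S$. **For** $t=1,\dots,N$:
>
> 1. Start with an empty set $Q$ of *pivots*.
> 2. Examine the arms $c\in\mathcal S_t$ in any order. Compare $c$ with every pivot by Algorithm 1, remove from $Q$ the pivots that $c$ eliminates, and add $c$ to $Q$ unless it was eliminated.
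> 3. Set $\mathcal S_{t+1}=Q$.
>
> **Return** $\mathcal S_{N+1}$.

By construction, the output consists of the arms that were never eliminated. Also, any two arms that are in $Q$ together have tied in the current epoch.

**Theorem 1** ([AR16, Theorem 1], with an explicit constant). *Suppose that $\varepsilon_t\ge\Delta\sqrt{K/w}$ for all $t<N$. With probability at least $1-\delta$, UnchainedBandits outputs $\mathcal P$ and its number of duels satisfies*
$$T\le 13\,Kw\log(NK^2/\delta)/\Delta^2 .$$

We need one proposition, about a single comparison. Let $E$ be the event that every interval contains its parameter at all times. Fewer than $2K^2$ pairs can be played, so (I1) gives $\mathbb P(E)\ge1-\delta$.

**Proposition 3.2 (One comparison).** *Consider a comparison of $a$ and $b$ in epoch $t$.*

*(i) After each of its duels, the pair concerned has played at most $m_t$ duels since the start of the whole run.*

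*(ii) On $E$, a tie implies $\gamma_{ab^*}<\varepsilon_t$ and $\gamma_{ba^*}<\varepsilon_t$.*

*(iii) On $E$, if $a$ eliminates $b$, then $a\succ b$.*

*Proof.* Whenever the loop condition is evaluated, each of $I_{ab^*}$ and $I_{ba^*}$ contains a point $\le0$. Indeed, this is true initially, and an update that makes it false causes an elimination, after which $a$ and $b$ are never compared again.

If the condition holds, one of the intervals therefore contains $[0,\varepsilon_t]$. Let $n$ be the number of earlier duels, which is the same for both pairs. Then $\varepsilon_t\le\frac12$, and $n\le4L/\varepsilon_t^2$ by (I2). Hence $n+1\le m_t$, which is (i).

If the condition fails, both intervals lie in $(-\infty,\varepsilon_t)$, which gives (ii).

Finally, if $a$ eliminates $b$ and $E$ holds, then $\gamma_{ab^*}>0$. So $a\succ b$, by Assumption 1 if $t<N$ and by (1) if $t=N$. ∎

*Proof of Theorem 1.* Assume $E$. By (iii), no maximal arm is eliminated. By (ii) and (1), arms that tie in epoch $N$ are incomparable, so $Q$ is an antichain throughout that epoch. The output is thus an antichain containing $\mathcal P$, and it equals $\mathcal P$.

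By (i), each of the $\binom K2$ pairs of arms plays at most $\max_{t<N}m_t\le 5Lw/(K\Delta^2)$ duels in all the peeling epochs together. In epoch $N$ we have $|Q|\le w$, so there are at most $Kw$ comparisons, each of at most $2m_N$ duels. Therefore
$$T\le\frac{K^2}{2}\cdot\frac{5Lw}{K\Delta^2}+Kw\cdot\frac{10L}{\Delta^2}\le\frac{13KwL}{\Delta^2}.\qquad∎$$

### 3.3 Regret

For $i\notin\mathcal P$, let $\Delta_i=\min\{\gamma_{pi}:p\in\mathcal P,\ p\succ i\}$. Each duel that involves $i$ adds $\Delta_i$ to the regret. As in the analysis of [AR16], maximal arms and decoys are not charged. Write $\mathcal R_0$ for the regret of the peeling epochs and $\mathcal R_1$ for that of epoch $N$.

**Peeling rate.** Let $N\ge2$, $\rho\in(0,1)$, and $\varepsilon_t=\rho^t/2$ for $1\le t<N$. Let $\alpha\in(0,1]$ be such that, for each such $t$, we have $|A|\le\alpha^tK$ whenever $\mathcal P\subset A\subset\mathcal S$ and $|\gamma_{ab}|\le\varepsilon_t$ for all $a,b\in A$. The parameter $\alpha$ of [AR16] has this property. Put
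$$N_i=\min\Big(\Big\lceil\frac{\log\Delta_i}{\log\rho}\Big\rceil,\,N-1\Big),\qquad C(n)=\rho^{2(n-1)}+(1-\rho^2)\sum_{t=2}^n\alpha^{t-1}\rho^{2(n-t)}.$$
Summing the geometric series gives the expressions used in [AR16]:
$$C(n)=\frac{\rho^{2n}(1-\alpha)+\alpha^n(\rho^2-1)}{\rho^2-\alpha}\ \text{ if }\alpha\ne\rho^2,\qquad C(n)\le n\alpha^{n-1}\ \text{ if }\alpha=\rho^2 .$$

**Theorem 2.** *Suppose that $\varepsilon_{N-1}\le\Delta\sqrt K$. With probability at least $1-\delta$,*
$$\mathcal R_0\le\frac{20KL}{\rho^2}\sum_{i\notin\mathcal P}\frac{C(N_i)}{\Delta_i},\qquad \mathcal R_1\le15KwL\sum_{i\notin\mathcal P,\ \Delta_i<\varepsilon_{N-1}}\frac1{\Delta_i}.$$

The proof is in Appendix A. Theorem 2 of [AR16] has the same form, with factors $2$ and $1$ in place of $20$ and $15$, and with $L+\log2$ in place of $L$. We do not prove it with those constants.

## 4 Related Works

The model, the algorithm, the reuse of samples and the form of both theorems are due to Audiffren and Ralaivola [AR16]. So is the idea of using the threshold $\Delta\sqrt{K/w}$ to turn a factor $K^2$ into $Kw$. The conference version [AR17] has the same sample bound, as reported in the survey [BBEH21]. We have not examined the proofs of that version, and we know of no proof by other authors.

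The proof in [AR16] introduces $\varepsilon$-antichains, $\varepsilon$-widths and $\varepsilon$-approximations of the front. It runs two inductions with case analyses, one for each kind of comparison. It then bounds from below the number of samples that an epoch inherits, subtracts these from the cost of the epoch, and sums by parts using a monotonicity property of the $\varepsilon$-widths. Our proof of Theorem 1 needs none of these steps. It uses only two facts about peeling: maximal arms survive it, and each pair has a bounded total cost.

The pivot sweep, with its bound of $Kw$ comparisons, comes from the noiseless selection algorithm of Daskalakis, Karp, Mossel, Riesenfeld and Verbin [DKMRV11]. Bounding cumulative sample counts on one good event is the usual way to analyse elimination algorithms [EMM06]. Proposition 3.1 is a standard union bound over linear boundaries; see Howard, Ramdas, McAuliffe and Sekhon [HRMS21, Lemma 1 and Section 3.1] for the method and its history. Our contribution is the observation that these tools prove the theorem without any accounting by epoch.

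## 5 Conclusion

The guarantee for UnchainedBandits follows from one proposition about a single comparison, one fact about antichains, and a count of pairs. The progress made by peeling matters only for the regret. In particular, the proof of Theorem 1 is unchanged if the peeling epochs choose their comparisons among surviving arms by any other rule. This freedom might be used to lower the regret.

## References

[AR16] J. Audiffren and L. Ralaivola. Decoy bandits dueling on a poset. arXiv:1602.02706, 2016.

[AR17] J. Audiffren and L. Ralaivola. Bandits dueling on partially ordered sets. *Advances in Neural Information Processing Systems* 30, 2017.

[BBEH21] V. Bengs, R. Busa-Fekete, A. El Mesaoudi-Paul and E. Hüllermeier. Preference-based online learning with dueling bandits: a survey. *Journal of Machine Learning Research* 22, 2021.

[DKMRV11] C. Daskalakis, R. M. Karp, E. Mossel, S. Riesenfeld and E. Verbin. Sorting and selection in posets. *SIAM Journal on Computing* 40, 2011.

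[EMM06] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7, 2006.

[H63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[HRMS21] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49, 2021.

[V39] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[YBKJ12] Y. Yue, J. Broder, R. Kleinberg and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences* 78, 2012.

## A Appendix: Proof of Theorem 2

Assume $E$ and let $t<N$. By Proposition 3.2, the set $\mathcal S_{t+1}$ contains $\mathcal P$, and any two of its arms satisfy $|\gamma_{ab}|<\varepsilon_t$. Hence
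$$|\mathcal S_{t+1}|\le\alpha^tK,\qquad \Delta_i<\varepsilon_t\ \text{ for all } i\in\mathcal S_{t+1}\setminus\mathcal P.\tag{2}$$

**Peeling epochs.** Fix $i\notin\mathcal P$. It plays in no peeling epoch after $N_i$, because if $N_i<N-1$ then $\varepsilon_{N_i}\le\Delta_i$ and (2) applies.

Put $m_0=0$. If the last duel between $i$ and $j\in\mathcal S$ occurs in epoch $s$, then $j$ belongs to $\mathcal S_1,\dots,\mathcal S_s$. By Proposition 3.2(i), the pair plays at most $m_s=\sum_{t=1}^s(m_t-m_{t-1})$ duels. Summing over $j$, the number of peeling duels of $i$ is at most
$$\sum_{t=1}^{N_i}|\mathcal S_t|(m_t-m_{t-1})\le K\sum_{t=1}^{N_i}\alpha^{t-1}(m_t-m_{t-1})=K\,m_{N_i}\,C(N_i).$$
Since $\rho^{N_i}\ge\rho\Delta_i$, we have $m_{N_i}\le20L/(\rho\Delta_i)^2$. Multiplying by $\Delta_i$ and summing over $i$ gives the bound on $\mathcal R_0$.

**Decoy epoch.** Let $B=\mathcal S_N\setminus\mathcal P$ and $\varepsilon=\varepsilon_{N-1}$. The pivots form an antichain, as shown in the proof of Theorem 1 without any condition on the precisions. So at most $w|B|$ comparisons have both arms in $B$: charge each to the arm examined later. At most $|\mathcal P||B|\le w|B|$ comparisons have exactly one arm in $B$.

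In a comparison, each arm plays at most $m_N$ duels. Using (2) and $\Delta^2\ge\varepsilon^2/K$,
$$\mathcal R_1\le3w|B|\,m_N\,\varepsilon\le15KwL\,\frac{|B|}{\varepsilon}\le15KwL\sum_{i\in B}\frac1{\Delta_i}.$$
Every $i\in B$ has $\Delta_i<\varepsilon_{N-1}$, which finishes the proof. ∎

## B Appendix: The Two Conventions

We made two points of [AR16] precise. In both cases, the looser reading makes Theorem 1 false.

**Decoys.** Definition 3.1 of [AR16] requires that every arm $c\succcurlyeq b$ beat $b'$ with margin at least $\Delta$, and that arms incomparable to $b$ be incomparable to $b'$. Unlike the construction in their Proposition 3.4, it does not constrain arms below $b$.

Take $\mathcal S=\{a,b\}$ and let both arms beat both decoys with margin exactly $\Delta$. The definition is met both when $\gamma_{ab}=\eta$ and when $\gamma_{ab}=-\eta$, for any $\eta\in(0,\frac12)$. These two instances have different fronts. The first $T$ duels of any algorithm on the two instances can be coupled to agree with probability at least $1-2\eta T$. Success within $T$ duels with probability $1-\delta$ on both therefore forces $2(1-\delta)\le1+2\eta T$. For $\delta<\frac12$, letting $\eta\to0$ rules out every bound that depends only on $K,w,N,\delta,\Delta$.

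**Intervals.** Algorithm 1 inspects its intervals after every duel, so validity at each fixed time cannot replace (I1). Take two incomparable arms, $N=2$ and $\varepsilon_1=\Delta$. Use a fixed-time Hoeffding radius $\sqrt{\ell/n}$, where $\ell$ does not depend on $\Delta$.

While $n\le\ell/\Delta^2$, an interval that contains $0$ also contains $\Delta$ or $-\Delta$, so no tie is declared. By the law of the iterated logarithm, $\limsup_n\sqrt n\,|\hat\gamma_n|=\infty$ almost surely, so some interval in the sequence excludes $0$. The probability of eliminating a maximal arm thus tends to $1$ as $\Delta\to0$.
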